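# The error-driven ranking model of the acquisition of phonotactics: A short proof of restrictiveness on $\mathscr F$-simple patterns

Claude

*Autonomous unpublished manuscript*

Infants know a good deal about which forms their language allows before they have much access to alternations (Jusczyk et al. 1993, Hayes 2004). The *error-driven* model accounts for this within Optimality Theory (OT; Prince and Smolensky 2004). The learner hears only licit forms, and adjusts its ranking a little each time it fails to reproduce one. Section 1 defines the model.

A learner that has stopped making errors accepts every licit form. It is called *restrictive* if it also rejects every illicit one, a property that its training never tests (section 2). Prince and Tesar (2004) and Hayes (2004) trace the difficulty to the order of the faithfulness constraints. Magri (2013a) accordingly singles out the *$\mathscr F$-simple* languages, for which that order is immaterial (section 3). His theorem 3, restated in section 4, says that a convergent learner is restrictive on these languages, under three assumptions on the typology and a ceiling on the ranking values of the faithfulness constraints.

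This paper gives a short, complete proof of that theorem under the same hypotheses (section 5). Magri's argument extracts the ranking conditions by which the target excludes a form, and shows that the learner acquires either those conditions or substitutes for them. I replace this analysis with one observation: two licit forms that are candidates of each other must *tie* on every markedness constraint ranked above all the faithfulness constraints. Since a tie holds however those constraints are ordered, the learner's order never has to be compared with the target's. Two preparatory steps are retained from earlier work and proved in full: a choice of target ranking due to Magri (2013a), and a bound on demotion due to Tesar and Smolensky (1998). Section 6 compares the two proofs.

## 1. The EDRA model

An OT typology gives each underlying form $x$ a set $\mathit{Gen}(x)$ of candidates, evaluated by finitely many constraints with non-negative integer values. A *markedness* constraint assigns $M(y)$ violations to a candidate $y$, whatever the underlying form. A *faithfulness* constraint assigns it $F(x,y)$ violations, where $F(x,x)=0$. Every constraint is of one of these two kinds, and $m$ denotes the number of markedness constraints.

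A *ranking* $\gg$ is a total order on the constraints. One candidate for $x$ *beats* another if it has fewer violations of the highest constraint that distinguishes them. The ranking *maps* $x$ to $y$ if $y$ is an unbeaten candidate for $x$. Every non-empty candidate set has an unbeaten member, because the lexicographic order on violation vectors is a well-order. The forms to which something is mapped are *licit*, and make up the language *generated* by the ranking. The first assumption comes from Tesar (2008).

**Assumption 1 (Surface-orientedness)** *(a) Underlying and surface forms make up the same set. (b) Every form $x$ belongs to $\mathit{Gen}(x)$. (c) Under any ranking, the licit forms are exactly those mapped to themselves.* ■

An *error-driven ranking algorithm* (EDRA) stores a real *ranking value* $\theta_C$ for each constraint $C$ (Boersma 1998). Markedness constraints start at a common value $\theta^{\text{init}}>0$ and faithfulness constraints start at $0$. In each round, the algorithm receives a *winner* $w$ from the target language $L$ and picks a *loser* $z\in \mathit{Gen}(w)$ different from $w$, by any method. It evaluates both as candidates for the underlying form $w$. A constraint is *winner-preferring* if it assigns fewer violations to $w$, and *loser-preferring* if it assigns fewer to $z$.

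The round is an *error* unless some winner-preferring constraint has a larger value than every loser-preferring constraint. An error triggers the update (1). Here a loser-preferring constraint is *undominated* if, before the update, its value is at least that of every winner-preferring constraint.

(1) a. Every winner-preferring constraint gains $p\ge 0$.
  b. Every undominated loser-preferring constraint loses $1$.

The amount $p$ may vary from one update to the next.

## 2. The problem of restrictiveness

A run has *converged* when it reaches a vector $\theta^{\text{fin}}$ of ranking values on which no choice of $w\in L$ and $z$ causes an error (see Magri 2012 for conditions that ensure convergence). Let $\gg^{\text{fin}}$ be any *refinement* of this vector: a ranking that lists the constraints by decreasing value, with equal values in any order. Let $L^{\text{fin}}$ be its language. As no error is possible, each $w\in L$ beats all its competitors under $\gg^{\text{fin}}$. This gives (2).

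(2) $L\subseteq L^{\text{fin}}$

Restrictiveness is the opposite inclusion.

## 3. $\mathscr F$-simple patterns

Take the forms [ta], [da], [tʰa] and [dʱa], all candidates of one another. Let a markedness constraint against [dʱa] dominate two faithfulness constraints, one for voicing and one for aspiration. The order of the latter two decides whether /dʱa/ surfaces as [da] or as [tʰa]. Either way, the language is {ta, da, tʰa}.

Magri (2013a) captures such cases as follows. A *partial ranking* $>$ is a strict partial order on the constraints, and its *refinements* are the rankings that extend it. It *generates* $L$ if each of its refinements does. A language is *$\mathscr F$-simple* if it is generated by a partial ranking in which no faithfulness constraint dominates another.

## 4. Restrictiveness on $\mathscr F$-simple patterns

The theorem needs two further assumptions on the typology.

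**Assumption 2 ($\mathscr F$-discernibility)** *If $y\in \mathit{Gen}(x)$ and $y\ne x$, then $F(x,y)>0$ for some faithfulness constraint $F$.* ■

**Assumption 3 (Symmetry)** *If $y\in \mathit{Gen}(x)$, then $x\in \mathit{Gen}(y)$.* ■

**Theorem 1 (Magri 2013a, theorem 3)** *Let $L$ be an $\mathscr F$-simple language in a typology that satisfies assumptions 1, 2 and 3. Suppose that a run of the EDRA on $L$ converges, and that every faithfulness constraint $F$ satisfies (3) throughout the run.*

(3) $\theta_F\le\theta^{\text{init}}-m$

*Then $L^{\text{fin}}=L$, for every refinement $\gg^{\text{fin}}$ of the final vector.* ■

## 5. Proof of theorem 1

The first lemma is the observation about ties.

**Lemma 1** *Under assumptions 1 and 3, let $x$ and $y\in \mathit{Gen}(x)$ be licit according to the same ranking. Then $M(x)=M(y)$ for every markedness constraint $M$ that it ranks above all the faithfulness constraints.*

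*Proof.* Otherwise, take the highest such $M$ with $M(x)\neq M(y)$. Each form is a candidate of the other, so we may suppose $M(y)<M(x)$. Above $M$ there are only markedness constraints on which the two forms tie. Thus $y$ beats $x$ as a candidate for $x$, contrary to assumption 1(c). ■

The second lemma is the bound of Tesar and Smolensky (1998), stated for ranking values as in Magri (2012).

**Lemma 2** *Under assumption 1, let $L$ be generated by a ranking whose $k$ highest constraints are markedness constraints $M_1\gg\dots\gg M_k$. Throughout any run on $L$, $\theta_{M_i}\ge\theta^{\text{init}}-i+1$ for all $i\le k$.*

*Proof.* The bounds hold initially, and only a demotion could break one. Suppose they hold just before $M_i$ is demoted. Then $M_i$ prefers the current loser. That loser does not beat the winner under $\gg$, so some $M_j$ with $j<i$ prefers the winner. As $M_i$ is undominated, $\theta_{M_i}\ge\theta_{M_j}\ge\theta^{\text{init}}-i+2$. Its bound therefore survives the loss of $1$. ■

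*Proof of theorem 1.* Let $>$ be a partial ranking that generates $L$ and in which no faithfulness constraint dominates another. The constraints that dominate some faithfulness constraint under $>$ are then markedness constraints $M_1,\dots,M_k$, with $k\le m$. Form the ranking (4), ordering each of its three blocks compatibly with $>$.

(4) $M_1\gg\dots\gg M_k\ \gg\ \text{the faithfulness constraints}\ \gg\ \text{the rest}$

By transitivity, whatever $>$ places above a member of the first two blocks lies in the first block. So (4) refines $>$, and hence generates $L$. By lemma 2 and (3), the inequality (5) holds for each $i\le k$ and each faithfulness constraint $F$.

(5) $\theta^{\text{fin}}_{M_i}\ \ge\ \theta^{\text{init}}-m+1\ >\ \theta^{\text{fin}}_F$

Now take $x\in L^{\text{fin}}$, and let (4) map $x$ to $y$. Then $y\in L$, so $y\in L^{\text{fin}}$ by (2). By (5) and lemma 1, applied to $\gg^{\text{fin}}$, the forms $x$ and $y$ tie on $M_1,\dots,M_k$. Their competition under (4) thus passes to the faithfulness constraints, where $x$ would beat $y$ by assumption 2 if the two were different. Hence $x=y\in L$. Together with (2), this gives $L^{\text{fin}}=L$. ■

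## 6. Conclusions

The only earlier proof of theorem 1 that I know is the one in Magri (2013a, section 5). It is presented as a sketch and refers for details to an unpublished manuscript (Magri 2013b), which I have not seen. Magri (2014) takes up the separate question of how to keep the faithfulness constraints low when $p>0$.

The sketch asserts that a refinement of shape (4) exists and quotes the bound on demotion. Most of its work comes after that, in its displays (10)–(12). For an illicit $x$ with repair $y$, it sorts the constraints by their preference and derives two families of target ranking conditions. The learner may violate the second family. In that case the sketch carries an offending constraint over to the competition for the underlying form $y$, finds another constraint above it, shows that this one is a markedness constraint, and carries it back to rebuild the conditions.

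The proof in section 5 needs no such ranking conditions, no case distinction and no substitute constraint. Lemma 1 and the last paragraph of the proof do all of that work. The idea of using symmetry to consult the competition for $y$ is Magri's. Lemma 1 itself is a version of the familiar OT principle that a contrast requires faithfulness to outrank markedness (see McCarthy 2002). My contribution is to apply that principle to the *learner's* grammar, where it yields equalities that carry over to the target unchanged.

Finally, the ceiling (3) enters only in (5). It can therefore be relaxed to $\theta^{\text{fin}}_F<\theta^{\text{init}}-m+1$, a condition on the final vector alone. Equality cannot be allowed, so the counting in lemma 2 has no slack, as the following example shows.

Let $m\ge2$. Take forms $a_1,b_1,\dots,a_m,b_m$ with $\mathit{Gen}(a_i)=\mathit{Gen}(b_i)=\{a_i,b_i\}$, and a single faithfulness constraint $F$ violated by every unfaithful mapping. Let $M_i$ be violated only by $b_i$ and, if $i\ge2$, by $a_{i-1}$. Assumption 1(c) holds because a markedness constraint that forces an unfaithful mapping also makes its output map to itself. The other assumptions are immediate. The ranking $M_1\gg\dots\gg M_m\gg F$ generates $\{a_1,\dots,a_m\}$, which is thus $\mathscr F$-simple.

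Set $p=0$ and $\theta^{\text{init}}=m-1$, and present $a_1,\dots,a_m$ in turn, each until it causes no error. The run converges with $\theta^{\text{fin}}_{M_i}=m-i$ and $\theta^{\text{fin}}_F=0=\theta^{\text{init}}-m+1$. The constraints $F$ and $M_m$ have the same value, and the refinement that puts $F$ higher accepts the illicit form $b_m$.
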